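# How Much Can Instrument Selection Bias Hybrid GEL Estimators? An Exact Answer for Uncorrelated Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Caner and Fan (2012) select instruments by adaptive lasso and pass them to efficient GMM or generalized empirical likelihood (GEL). Their homoskedastic simulations suggest that selection does not distort the second stage. We compute how large the distortion can be under heteroskedasticity. We assume iid data, one endogenous regressor, and a fixed number $q$ of valid instruments, at least one of them strong. The tuning is nonrandom and selection consistent, and first stage coefficients may drift with the sample size. Let $\rho$ bound the endogeneity and $\kappa$ the ratio of conditional error variances. If the instruments are uncorrelated, or if $q=2$, the largest asymptotic bias is exactly

$$\rho\,\frac{\kappa-1}{\kappa+1}\sqrt{\frac{q-1}{2\pi}}$$

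oracle standard deviations. For arbitrary instruments, and any first stage rule that retains the strong ones, it is at most 8.6% larger. With two instruments, the worst-case size of the two-sided 5% t test over all $\rho$ and $\kappa$ is exactly 7.375%. With uncorrelated instruments we find the limit of the worst-case one-sided size as first $n$ and then $q$ grows. The main tool is a sharp inequality for partitions of Gaussian space by hyperplanes.

JEL Codes: C13, C26, C52.

Keywords: Asymptotic Size, Gaussian Inequality, Post-Selection Inference.

## 1 Introduction

Applied researchers often drop instruments that look irrelevant, and then report the second stage as if the instrument list had been fixed in advance. The hybrid estimators of Caner and Fan (2012) formalize this practice. They apply the adaptive lasso of Zou (2006) to the reduced form, and then run two step GMM or GEL on the selected instruments. For fixed coefficients the selection has no effect on the limit distribution.

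Leeb and Pötscher (2005) show that such conclusions can fail badly when coefficients move with the sample size. Caner and Fan raise this objection and argue from simulated densities that it does not reach the structural parameter. Those densities come from homoskedastic designs with two instruments.

Heteroskedasticity changes the picture. An instrument with a zero first stage coefficient need not be redundant, so efficient weighting can give it a nonzero weight (Cragg, 1983; Breusch, Qian, Schmidt and Wyhowski, 1999). Whether it is kept depends on the first stage errors, and these are correlated with the structural errors. We ask how large the resulting bias and size distortion can be.

For uncorrelated instruments, the worst-case bias is a product of three factors: endogeneity, heteroskedasticity, and the square root of the number of doubtful instruments. The formula is exact for every $q$, and it is the same for every tuning sequence that Caner and Fan's theory allows. It vanishes under homoskedasticity, which supports their figures. With two instruments the distortion is always modest. With many it need not be: for fixed $\rho>0$ and $\kappa>1$, the worst-case asymptotic size tends to one as $q$ grows.

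Several papers are close to ours.

- Hall, Rudebusch and Wilcox (1996) document by simulation the harm from screening instruments for relevance.
- Belloni, Chen, Chernozhukov and Hansen (2012) obtain inference that tolerates selection mistakes. They use the first stage fit as the instrument, rather than efficient weighting of the selected moments.
- Bi, Kang and Taylor (2020) give conditional tests for two stage least squares (TSLS) after selection.
- Abadie, Gu and Shen (2024) study selection among a growing number of groups, and Ma, Navjeevan and Salahub (2026) study higher order terms for homoskedastic IV-lasso. The effect studied here is of first order with $q$ fixed.
- DiTraglia (2016) derives limit laws after selection among locally invalid moments. All our moments are valid.

To our knowledge, none of this work determines the worst-case bias or size of efficient GMM or GEL after selection for relevance.

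We use drifting sequences as in Andrews and Guggenberger (2009) and, for adaptive lasso, Pötscher and Schneider (2009). The closest general tool for bounding selection effects is the simultaneous inference of Berk, Brown, Buja, Zhang and Zhao (2013). Their argument counts models and yields the constant $\sqrt3/2$, and we adapt it in Section 5. Counting does not give the exact constant here, which is $\sqrt{2/\pi}$. For that we prove that, among all partitions of Gaussian space by $m$ hyperplanes, the orthants are extremal.

Section 2 gives the limit theory for both stages. Section 3 derives the bias, and Section 4 the size of t tests. Section 5 treats correlated instruments and other selection rules. The Appendix contains the proofs. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\phi,\Phi$ for the standard normal density and distribution function.

## 2 The Reduced Form with Drifting Coefficients

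For $i=1,\dots,n$, the model is

$$y_i=x_i\beta+\epsilon_i,\qquad x_i=z_i'\gamma_n+\nu_i .$$

Here $x_i$ is a scalar, and $z_i$ contains $q=m+1\ge2$ instruments indexed by $F=\{0,\dots,m\}$. Let $\tilde\gamma$ be the least squares estimator of $\gamma_n$. The adaptive lasso and the selected set are

$$\hat\gamma=\arg\min_\gamma\sum_{i=1}^n(x_i-z_i'\gamma)^2+\lambda_n\sum_{j\in F}\frac{|\gamma_j|}{|\tilde\gamma_j|^\tau},\qquad \hat S=\{j:\hat\gamma_j\ne0\}.$$

**Assumptions.**

1. The vectors $(z_i,\epsilon_i,\nu_i)$ are iid, with finite fourth moments and a law that does not depend on $n$. Also $E[\epsilon|z]=E[\nu|z]=0$. The matrices $C=Ezz'$, $\Omega=Ezz'\epsilon^2$ and $Ezz'\nu^2$ are positive definite.

2. $\gamma_n\to\gamma_*\neq0$. We call the instruments in $\mathcal A=\{j:\gamma_{*j}\ne0\}$ strong, and those in $\mathcal A^c$ doubtful.

3. The ratio of the largest to the smallest eigenvalue of $C^{-1}\Omega$ is at most $\kappa$, where $1\le\kappa<\infty$.

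4. With $\bar\epsilon=E[\epsilon|z,\nu]$, we have $E[\bar\epsilon^2|z]\le\rho^2E[\epsilon^2|z]$, where $0\le\rho\le1$.

5. $0<\tau\le1$, and the nonrandom sequence $\lambda_n$ satisfies $\lambda_n/\sqrt n\to0$ and $\lambda_nn^{(\tau-1)/2}\to\infty$.

6. The matrix $C_{\mathcal A^c\mathcal A^c}-C_{\mathcal A^c\mathcal A}C_{\mathcal A\mathcal A}^{-1}C_{\mathcal A\mathcal A^c}$ is diagonal, with entries $d_j$.

Given Assumption 1, Assumptions 3 and 4 always hold for some $\kappa$ and $\rho$. Assumption 3 holds if $E[\epsilon^2|z]$ varies by at most a factor $\kappa$. For conditionally normal errors, Assumption 4 says that $|\mathrm{corr}(\epsilon,\nu|z)|\le\rho$. Assumption 5 is the tuning condition of Caner and Fan. Assumption 6 holds if $C$ is diagonal or if $q=2$, and we drop it in Section 5.

A *design* is a law for $(z,\epsilon,\nu)$ together with a sequence $\gamma_n$. Define

$$U_n=\Omega^{-1/2}n^{-1/2}\sum_i z_i\epsilon_i,\qquad W_n=\sqrt n(\tilde\gamma-\gamma_n),\qquad t_{nj}=\Big(\frac{\lambda_n}{2nd_j}\Big)^{1/(1+\tau)} .$$

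The pair $(U_n,W_n)$ converges to a centered normal pair $(U,W)$, with $U\sim N(0,I_q)$ and $W$ nondegenerate. Assumption 5 gives $t_{nj}\to0$ and $\sqrt n\,t_{nj}\to\infty$.

Every subsequence has a further subsequence along which, for each $j\in\mathcal A^c$ and some fixed sign $\varsigma_j\in\{-1,1\}$,

$$\varsigma_j\gamma_{nj}\ge0,\qquad \sqrt n\,(t_{nj}-|\gamma_{nj}|)\to h_j\in[-\infty,\infty]. \tag{1}$$

**Lemma 1.** *Under Assumptions 1, 2 and 5, $P(\mathcal A\subseteq\hat S)\to1$. If Assumption 6 also holds, then along any subsequence satisfying (1),*

$$(U_n,\hat S)\xrightarrow{d}(U,S),\qquad S=\mathcal A\cup\{j\in\mathcal A^c:\varsigma_jW_j>h_j\}.$$

Thus, in the limit, each doubtful instrument is kept on one side of a hyperplane.

### 2.1 The Second Stage

For a set $S$, let $\hat\beta_S$ be the two step GMM estimator (with TSLS as first step) or a GEL estimator, based on the moments $z_{iS}(y_i-x_ib)$. For GEL we follow Newey and Smith (2004). The parameter space is a compact interval with $\beta$ in its interior. The carrier function $\psi$ is concave and twice continuously differentiable near zero, with $\psi'(0)=\psi''(0)=-1$.

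Put $G=C\gamma_*$ and $V_S=(G_S'\Omega_{SS}^{-1}G_S)^{-1}$, and let $\hat V_S$ be the usual plug-in estimator of $V_S$. The standardized hybrid estimator and its t ratio are

$$Y_n=\frac{\sqrt n(\hat\beta_{\hat S}-\beta)}{\sqrt{V_{\mathcal A}}},\qquad T_n=\frac{\sqrt n(\hat\beta_{\hat S}-\beta)}{\sqrt{\hat V_{\hat S}}} .$$

They may be defined arbitrarily if $\hat S$ is empty. Here $V_{\mathcal A}$ is the asymptotic variance of the oracle that uses only the strong instruments. An *asymptotic bias* is the mean of a subsequential weak limit of $Y_n$. Set

$$\theta=\frac{\kappa-1}{\kappa+1},\qquad \eta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad r=\sqrt{V_F/V_{\mathcal A}} .$$

**Lemma 2.** *Under Assumptions 1–3, there are vectors $a_S$, $S\supseteq\mathcal A$, with $\|a_S\|^2=V_S$ and the following properties.*

*(i). $\sqrt n(\hat\beta_S-\beta)=a_S'U_n+o_p(1)$ and $\hat V_S\xrightarrow{p}V_S$.*

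*(ii). The vectors $a_S/\sqrt{V_{\mathcal A}}$ have norm at most one. They lie in an $m$-dimensional ball of radius $\theta/2$.*

*(iii). There is a vector $u_*$ with $\|u_*\|\le1$ such that the unit vectors $u_S=a_S/\sqrt{V_S}$ satisfy*

$$\|u_S-u_*\|\le\sqrt{(1-r)/(1+r)}\le\eta .$$

## 3 The Worst-Case Asymptotic Bias

By Lemmas 1 and 2, the limit of the hybrid estimator is a linear function of a Gaussian vector, with coefficients chosen by at most $m$ hyperplanes. The normals to these hyperplanes need not be orthogonal even when $C=I$, because $\nu$ is heteroskedastic. The next lemma handles all normals and offsets at once. We count the empty set and the whole space as half-spaces.

**Lemma 3.** *Let $\xi\sim N(0,I_d)$, and let $K_s$, $s\in\{0,1\}^m$, be the cells into which $m$ half-spaces divide $\mathbb R^d$. For any vectors $w_s$ with $\|w_s\|\le t$,*

$$\sum_sP(\xi+w_s\in K_s)\le\big[2\Phi(t/\sqrt m)\big]^m\le\exp\big(t\sqrt{2m/\pi}\big).$$

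The first inequality is an equality for the orthants of $\mathbb R^m$, with $w_s$ the corresponding vertices of the cube of circumradius $t$. The following is our main result.

**Theorem 1.** *Fix $q\ge2$, $\rho$, $\kappa$, and any tuning that satisfies Assumption 5. Over all designs satisfying Assumptions 1–4 and 6, the largest absolute asymptotic bias is*

$$B=\rho\,\frac{\kappa-1}{\kappa+1}\sqrt{\frac{q-1}{2\pi}} .$$

*It is attained with $C=I_q$ and conditionally normal errors whose conditional variances vary by a factor $\kappa$.*

Table 1: The worst-case bias $B$ at $\rho=0.5$

| | $q=2$ | $q=10$ | $q=30$ |
|---|---|---|---|
| $\kappa=2$ | .07 | .20 | .36 |
| $\kappa=4$ | .12 | .36 | .64 |
| $\kappa=9$ | .16 | .48 | .86 |

In the least favorable design every doubtful coefficient sits at the selection threshold $t_{nj}$. Coefficients of order $n^{-1/2}$, as in the simulations of Caner and Fan, have $h_j=\infty$ and are dropped with probability tending to one.

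The bias comes from combining selection with efficient weighting. TSLS with any $S\supseteq\mathcal A$ uses the same limiting instrument $z'\gamma_*$, so selection has no first order effect on it. In the least favorable design TSLS has asymptotic variance $V_{\mathcal A}$, while the limit $Y$ of $Y_n$ satisfies

$$EY^2=1+\frac{\theta^2}{2}\Big(\frac{(q-2)\rho^2}{\pi}-1\Big). \tag{2}$$

So in that design hybrid GEL has a larger asymptotic mean squared error than TSLS whenever $\kappa>1$ and $(q-2)\rho^2>\pi$.

## 4 The Size of Hybrid t Tests

The standard error also depends on the selected set. As a result, the t ratio has a different constant from the bias. Define

$$\Delta=\rho\,\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\sqrt{\frac{2(q-1)}{\pi}},\qquad \mathrm{Sz}_{q,\rho,\kappa}(c)=\sup\ \limsup_{n\to\infty}P(T_n>c),$$

where the supremum is over the designs of Theorem 1.

**Theorem 2.**

*(i). Under Assumptions 1–6, $\limsup_nP(T_n>\Delta+x)\le e^{-x^2/2}$ for every $x\ge0$. The same holds for $-T_n$.*

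*(ii). Under Assumption 5, for every real $c$,*

$$\lim_{q\to\infty}\ \sup_{0\le\rho\le1,\ \kappa\ge1}\big|\mathrm{Sz}_{q,\rho,\kappa}(c)-\Phi(\Delta-c)\big|=0 .$$

For large $q$, the worst-case one-sided size is therefore that of a normal t ratio shifted by $\Delta$. It approaches the nominal level exactly when $\Delta\to0$, and approaches one exactly when $\Delta\to\infty$.

For two instruments we have an exact two-sided result. Let $0<\alpha<1$ and $c_\alpha=\Phi^{-1}(1-\alpha/2)$.

**Theorem 3.** *Let $q=2$ and let Assumption 5 hold. Over all designs satisfying Assumptions 1 and 2,*

$$\sup\ \limsup_{n\to\infty}P(|T_n|>c_\alpha)=\alpha+\frac{\alpha(1-\alpha)}2 .$$

*For some of these designs, the limit law of $Y_n$ is not unimodal.*

With two instruments, a nominal 95% interval thus has worst-case coverage 92.625%. In least squares after consistent selection, the corresponding coverage can be zero (Leeb and Pötscher, 2005). The second stage is largely protected in this case, although it can inherit the loss of unimodality.

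## 5 Correlated Instruments and Other Selection Rules

We now allow any matrix $C$, and any selection rule that uses only first stage data and retains the strong instruments. By Lemma 1 this includes adaptive lasso under Assumption 5. It also includes data dependent tuning such as BIC, provided the strong instruments are retained.

Let $\hat V_0$ be the heteroskedasticity robust estimator of the asymptotic variance of TSLS with all instruments. Put

$$\hat r=\min\Big\{1,\sqrt{\hat V_F/\hat V_0}\Big\},\qquad \hat\eta=\sqrt{(1-\hat r)/(1+\hat r)} .$$

**Theorem 4.** *Let Assumptions 1–4 hold. Let $\hat S$ be any function of $(z_i,x_i)_{i\le n}$ with $P(\mathcal A\subseteq\hat S)\to1$.*

*(i). Every asymptotic bias is at most $\sqrt{3\pi/8}\,B\le1.086\,B$ in absolute value.*

*(ii). $\limsup_nP\big(|T_n|>c_\alpha+\rho\hat\eta\sqrt{3q}/2\big)\le\alpha$.*

*(iii). If $\kappa=1$ or $\rho=0$, then $T_n\xrightarrow{d}N(0,1)$.*

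Theorems 1 and 4 together place the worst-case bias of hybrid GEL, over all instrument correlations, between $B$ and $1.086B$. Assumption 4 always holds with $\rho=1$, so (ii) gives a feasible critical value computed from two standard errors. Under homoskedasticity it converges to $c_\alpha$.

## 6 Conclusion

Under homoskedasticity, first stage selection does not affect hybrid GEL to first order. Under heteroskedasticity it can, and we have computed the worst-case bias for uncorrelated instruments and for any two instruments. These are worst cases over drifting coefficients, and they do not say how often such coefficients occur in practice. For three or more correlated instruments a gap of 8.6% remains between our bounds. Several endogenous regressors, and weak identification, are not covered.

## REFERENCES

Abadie, A., J. Gu, and S. Shen (2024): "Instrumental Variable Estimation with First-Stage Heterogeneity," *Journal of Econometrics* 240, 105425.

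Andrews, D. W. K., and P. Guggenberger (2009): "Incorrect Asymptotic Size of Subsampling Procedures Based on Post-Consistent Model Selection Estimators," *Journal of Econometrics* 152, 19–27.

Belloni, A., D. Chen, V. Chernozhukov, and C. Hansen (2012): "Sparse Models and Methods for Optimal Instruments with an Application to Eminent Domain," *Econometrica* 80, 2369–2429.

Berk, R., L. Brown, A. Buja, K. Zhang, and L. Zhao (2013): "Valid Post-Selection Inference," *Annals of Statistics* 41, 802–837.

Bi, N., H. Kang, and J. Taylor (2020): "Inferring Treatment Effects After Testing Instrument Strength in Linear Models," arXiv:2003.06723.

Bloomfield, P., and G. S. Watson (1975): "The Inefficiency of Least Squares," *Biometrika* 62, 121–128.

Borell, C. (1975): "The Brunn–Minkowski Inequality in Gauss Space," *Inventiones Mathematicae* 30, 207–216.

Breusch, T., H. Qian, P. Schmidt, and D. Wyhowski (1999): "Redundancy of Moment Conditions," *Journal of Econometrics* 91, 89–111.

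Caner, M., and Q. Fan (2012): "Hybrid Generalized Empirical Likelihood Estimators: Instrument Selection with Adaptive Lasso," Working Paper, September 17.

Cragg, J. G. (1983): "More Efficient Estimation in the Presence of Heteroscedasticity of Unknown Form," *Econometrica* 51, 751–763.

DiTraglia, F. J. (2016): "Using Invalid Instruments on Purpose: Focused Moment Selection and Averaging for GMM," *Journal of Econometrics* 195, 187–208.

Hall, A. R., G. D. Rudebusch, and D. W. Wilcox (1996): "Judging Instrument Relevance in Instrumental Variables Estimation," *International Economic Review* 37, 283–298.

Hargé, G. (2004): "A Convex/Log-Concave Correlation Inequality for Gaussian Measure and an Application to Abstract Wiener Spaces," *Probability Theory and Related Fields* 130, 415–440.

Hausman, J. A. (1978): "Specification Tests in Econometrics," *Econometrica* 46, 1251–1271.

Kwapień, S. (1994): "A Remark on the Median and the Expectation of Convex Functions of Gaussian Vectors," in *Probability in Banach Spaces 9*, Birkhäuser, 271–272.

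Leeb, H., and B. M. Pötscher (2005): "Model Selection and Inference: Facts and Fiction," *Econometric Theory* 21, 21–59.

Ma, Y., M. Navjeevan, and B. Salahub (2026): "Choosing the Dictionary and Penalty for IV-LASSO," arXiv:2609.07033.

Newey, W. K., and R. J. Smith (2004): "Higher Order Properties of GMM and Generalized Empirical Likelihood Estimators," *Econometrica* 72, 219–255.

Pötscher, B. M., and U. Schneider (2009): "On the Distribution of the Adaptive LASSO Estimator," *Journal of Statistical Planning and Inference* 139, 2775–2790.

Šidák, Z. (1967): "Rectangular Confidence Regions for the Means of Multivariate Normal Distributions," *Journal of the American Statistical Association* 62, 626–633.

Zou, H. (2006): "The Adaptive Lasso and Its Oracle Properties," *Journal of the American Statistical Association* 101, 1418–1429.

## APPENDIX

Throughout, $N$ denotes a standard normal variable.

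**Proof of Lemma 1.** Let $\hat C=n^{-1}\sum_i z_iz_i'$. The estimator $\hat\gamma$ minimizes

$$(\gamma-\tilde\gamma)'\hat C(\gamma-\tilde\gamma)+\frac{\lambda_n}{n}\sum_j|\gamma_j|\,|\tilde\gamma_j|^{-\tau}.$$

At $\gamma=(\tilde\gamma_{\mathcal A},0)$ this function is $o_p(1)$. Hence $f=\tilde\gamma-\hat\gamma=o_p(1)$, and $P(\mathcal A\subseteq\hat S)\to1$.

The first order conditions are $(\hat Cf)_j=(\lambda_n/2n)\,\omega_j|\tilde\gamma_j|^{-\tau}$, where $\omega_j$ is a subgradient of the absolute value at $\hat\gamma_j$. For $j\in\mathcal A$ the right side is $o_p(n^{-1/2})$. Also $(\hat C-C)f=o_p(n^{-1/2})$. Eliminating $f_{\mathcal A}$ and using Assumption 6, we get for $j\in\mathcal A^c$

$$\tilde\gamma_j-\hat\gamma_j=\omega_j\,t_{nj}^{1+\tau}|\tilde\gamma_j|^{-\tau}+e_{nj},\qquad e_{nj}=o_p(n^{-1/2}).$$

So $\hat\gamma_j\ne0$ if and only if $|\tilde\gamma_j-e_{nj}|>t_{nj}^{1+\tau}|\tilde\gamma_j|^{-\tau}$. This holds when $|\tilde\gamma_j|>t_{nj}+|e_{nj}|$ and fails when $|\tilde\gamma_j|<t_{nj}-|e_{nj}|$.

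The distribution function of $W_{nj}$ converges uniformly to a continuous one. Therefore the remaining case, and the event $\tilde\gamma_j=0$, have vanishing probability. With probability tending to one,

$$j\in\hat S\iff\big|\sqrt n\gamma_{nj}+W_{nj}\big|>\sqrt n\,t_{nj}.$$

Under (1), the event $\varsigma_jW_{nj}<-\sqrt n(t_{nj}+|\gamma_{nj}|)$ has vanishing probability because $\sqrt n\,t_{nj}\to\infty$. What remains is the event $\varsigma_jW_{nj}>\sqrt n(t_{nj}-|\gamma_{nj}|)$. Since $P(\varsigma_jW_j=h_j)=0$, the continuous mapping theorem completes the proof. **Q.E.D.**

**Proof of Lemma 2.** Fix $S\supseteq\mathcal A$. Then $G_S\ne0$, because $\gamma_{*S}'G_S=\gamma_*'C\gamma_*>0$. Let $c_S$ be $V_S\Omega_{SS}^{-1}G_S$ padded with zeros, and set $a_S=\Omega^{1/2}c_S$. The vector $c_S$ minimizes $c'\Omega c$ among vectors supported on $S$ with $c'G=1$, and the minimum is $V_S$.

(i). For GMM this follows from the closed form and the law of large numbers. For GEL we give the standard argument, since $\gamma_n$ drifts. Let

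$$g_i(b)=z_{iS}(y_i-x_ib),\qquad \bar g(b)=n^{-1/2}\sum_ig_i(b),\qquad \hat\Omega(b)=n^{-1}\sum_ig_i(b)g_i(b)' .$$

The $g_i(b)$ have a square integrable envelope that does not depend on $n$. Thus $\max_i\sup_b\|g_i(b)\|=o_p(\sqrt n)$ and $\sup_b\|\hat\Omega(b)\|=O_p(1)$. Uniformly in $b$ and in bounded $l$,

$$\sum_i\big[\psi(l'g_i(b)/\sqrt n)-\psi(0)\big]=-l'\bar g(b)-\tfrac12l'\hat\Omega(b)l+o_p(1).$$

The GEL criterion $Q_n(b)$ is the supremum of the left side over $l$. Taking $\|l\|=1$ gives $Q_n(b)\ge\|\bar g(b)\|-O_p(1)$ uniformly in $b$. Concavity in $l$ gives

$$Q_n(b)=\tfrac12\bar g(b)'\Omega_{SS}^{-1}\bar g(b)+o_p(1)$$

uniformly over bounded $\sqrt n(b-\beta)$. Since $Q_n(\hat\beta_S)\le Q_n(\beta)$, it follows that $\bar g(\hat\beta_S)=O_p(1)$.

Now $\bar g(b)=\bar g(\beta)-(G_S+o_p(1))\sqrt n(b-\beta)$, so $\sqrt n(\hat\beta_S-\beta)=O_p(1)$. Minimizing the quadratic approximation gives the expansion. Consistency of $\hat V_S$ follows from the law of large numbers.

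(ii). If $\mathcal A\subseteq S\subseteq S'$, then $(\Omega c_{S'})_{S'}=V_{S'}G_{S'}$ and $c_S'G=1$. This gives the identity of Hausman (1978),

$$a_S'a_{S'}=V_{S'}. \tag{3}$$

The choice $c=\gamma_*/(\gamma_*'C\gamma_*)$ shows that

$$V_{\mathcal A}\le V_0:=\gamma_*'\Omega\gamma_*/(\gamma_*'C\gamma_*)^2 .$$

Let $e$ be the unit vector along $C^{1/2}\gamma_*$, and let $\tilde\Omega=C^{-1/2}\Omega C^{-1/2}$. The Kantorovich inequality, used as in Bloomfield and Watson (1975), gives

$$r^{-2}\le V_0/V_F=(e'\tilde\Omega e)(e'\tilde\Omega^{-1}e)\le(\kappa+1)^2/(4\kappa). \tag{4}$$

By (3), $(a_{\mathcal A}-a_S)'(a_S-a_F)=0$. So $a_S$ lies on the sphere that has the segment from $a_F$ to $a_{\mathcal A}$ as a diameter. By (3) and (4), its radius is $\frac12\sqrt{V_{\mathcal A}-V_F}\le\frac\theta2\sqrt{V_{\mathcal A}}$. All the $a_S$, and the center of the sphere, lie in the hyperplane $\{a:a'a_F=V_F\}$. Finally $V_S\le V_{\mathcal A}$.

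(iii). By (3), $u_{\mathcal A}'u_F=r$ and

$$u_S'(u_{\mathcal A}+u_F)=\sqrt{V_S/V_{\mathcal A}}+\sqrt{V_F/V_S}\ge2\sqrt r .$$

Put $u_*=\sqrt r\,(u_{\mathcal A}+u_F)/(1+r)$. Then $u_S'u_*\ge\|u_*\|^2=2r/(1+r)$, so $\|u_S-u_*\|^2\le(1-r)/(1+r)$. By (4) this is at most $\eta^2$. **Q.E.D.**

**Proof of Lemma 3.** We use Theorem 1.1 of Hargé (2004): if $X$ has a log-concave density with respect to $N(w,I_d)$, then $Ef(X-EX)\le Ef(\xi)$ for every convex $f$.

The case $t=0$ is trivial. For $t>0$ put $M=\phi/\Phi$, $\ell_0=t/\sqrt m$ and $\mu=M(\ell_0)/\ell_0$. For a convex set $K$ define

$$\Psi(K)=\sup_w\ e^{-\mu\|w\|^2/2}P(\xi+w\in K).$$

We show that for every half-space $H$,

$$\Psi(K\cap H)+\Psi(K\setminus H)\le2e^{-\mu\ell_0^2/2}\Phi(\ell_0)\,\Psi(K). \tag{5}$$

*Step 1: reduction to three scalars.* We may assume $K$ has positive measure. Then the supremum defining $\Psi(K)$ is attained at some $w_0$. Let $X$ have the law of $\xi+w_0$ conditioned on lying in $K$. For measurable $K'\subseteq K$ and any vector $u$, a change of measure gives

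$$e^{-\mu\|w_0+u\|^2/2}P(\xi+w_0+u\in K')=\Psi(K)\,e^{-(1+\mu)\|u\|^2/2}\,E\big[e^{u'(X-(1+\mu)w_0)}1_{K'}(X)\big]. \tag{6}$$

For $K'=K$ the left side is maximal at $u=0$. Differentiating there gives $EX=(1+\mu)w_0$.

Suppose $P(X\in K')=\Phi(a)$ with $a$ finite, and put $\ell=\|u\|$ and $L=e^{-\ell a}$. By Hargé's inequality,

$$\begin{aligned}
E\big[e^{u'(X-EX)}1_{K'}(X)\big]&\le E\big(e^{u'(X-EX)}-L\big)_++L\Phi(a)\\
&\le E\big(e^{\ell N}-L\big)_++L\Phi(a)\\
&=E\big[e^{\ell N}1\{N>-a\}\big]=e^{\ell^2/2}\Phi(\ell+a).
\end{aligned}$$

Apply this in (6) to $K'=K\cap H$ and to $K'=K\setminus H$. The left side of (5) is then at most $\Psi(K)\sup_{\mathbb R^3}\Lambda$, where

$$\Lambda(a,\ell,\ell')=e^{-\mu\ell^2/2}\Phi(\ell+a)+e^{-\mu\ell'^2/2}\Phi(\ell'-a).$$

If one of the two pieces has measure zero, the same bound holds because $\Lambda(0,0,0)=1$.

*Step 2: the maximum of $\Lambda$.* We have $\Lambda(0,\ell,\ell)>1$ for small $\ell>0$. Along any sequence going to infinity, the smaller of the two terms tends to zero, so $\limsup\Lambda\le1$. The supremum is therefore attained at a critical point.

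Write $x=\ell+a$ and $y=\ell'-a$. The first order conditions are

$$\mu\ell=M(x),\qquad\mu\ell'=M(y),\qquad x^2-y^2=\mu(\ell'^2-\ell^2).$$

Since $x+y=\ell+\ell'>0$, the third gives $x-y=\mu(\ell'-\ell)$. By the first two, $x+M(x)=y+M(y)$. The derivative of $x+M(x)$ is $\mathrm{Var}(N\,|\,N<x)>0$, so $x=y$. Hence $\ell=\ell'$, $a=0$ and $\mu=M(\ell)/\ell$. The last ratio is strictly decreasing on $(0,\infty)$, so $\ell=\ell_0$. This proves (5).

*Step 3: iteration.* Start from $\Psi(\mathbb R^d)=1$ and make the $m$ cuts in turn. All pieces remain convex, so

$$\sum_s\Psi(K_s)\le e^{-\mu t^2/2}\,[2\Phi(\ell_0)]^m .$$

Since $P(\xi+w_s\in K_s)\le e^{\mu t^2/2}\Psi(K_s)$, the first inequality of the lemma follows. For the second, concavity of $\log\Phi$ gives $\log[2\Phi(\ell_0)]\le\ell_0\sqrt{2/\pi}$. **Q.E.D.**

**Proof of Theorem 1.**

*Upper bound.* There are finitely many sets $S$. By Lemmas 1 and 2, every weak limit of $Y_n$ or $T_n$ therefore has the form $Y=a_S'U/\sqrt{V_{\mathcal A}}$ or $T=u_S'U$, with the random set $S$ of Lemma 1. These limits have no atoms.

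Put $\xi=\mathrm{Var}(W)^{-1/2}W$ and $R=E\xi U'$. For any vectors $b,c$, Assumption 4 and the Cauchy–Schwarz inequality give

$$|E(b'z)(c'z)\epsilon\nu|=|E(b'z)(c'z)\bar\epsilon\,\nu|\le\rho\,(b'\Omega b)^{1/2}\,\big(E(c'z)^2\nu^2\big)^{1/2}.$$

Hence $\|R\|\le\rho$.

The value of $S$ is determined by the cell $K_S$ that contains $\xi$, in a partition by at most $m$ half-spaces. Take any vectors with $\|v_S\|\le1$ and $\|v_S-v_*\|\le\delta$. For real $t$, exponential tilting gives

$$\begin{aligned}
Ee^{t\,v_S'U}&=\sum_Se^{t^2\|v_S\|^2/2}P(\xi+tRv_S\in K_S)\\
&\le e^{t^2/2}\sum_SP\big(\xi+tR(v_S-v_*)\in K_S-tRv_*\big)\\
&\le\exp\big(t^2/2+|t|\rho\delta\sqrt{2m/\pi}\big).
\end{aligned} \tag{7}$$

The last step is Lemma 3 for the translated partition. Letting $t\to0$ from each side gives $|Ev_S'U|\le\rho\delta\sqrt{2m/\pi}$. By Lemma 2(ii) we may take $\delta=\theta/2$, so $|EY|\le B$.

*A family of designs.* Let $e_0,\dots,e_m$ be the coordinate vectors and $\bar e=m^{-1/2}\sum_{j\ge1}e_j$. Choose an orthonormal basis $o_1,\dots,o_q$ with $o_1=(e_0+\bar e)/\sqrt2$ and $o_2=(e_0-\bar e)/\sqrt2$. Let $z$ be uniform on the points $\pm\sqrt q\,o_l$, so that $C=I_q$.

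Given $z=\pm\sqrt q\,o_l$, let $(\epsilon,\nu)$ be centered bivariate normal, with correlation $-\rho$ and common variance $\sigma_l^2$. Take

$$\sigma_1^2=1+\theta,\qquad\sigma_2^2=1-\theta,\qquad\sigma_l^2=s\in[1-\theta,1+\theta]\quad(l\ge3).$$

Set $\gamma_n=(1,t_{n1},\dots,t_{nm})'$. Assumptions 1–4 and 6 hold, with $\mathcal A=\{0\}$, $G=e_0$, $V_{\mathcal A}=1$ and $h_j=0$.

Both $g=\Omega^{1/2}U$ and $W$ have covariance $\Omega=\sum_l\sigma_l^2o_lo_l'$, and their cross covariance is $-\rho\Omega$. Since $G=e_0$, the variable $a_S'U$ is the residual from the population regression of $g_0$ on $(g_j)_{j\in S\setminus\{0\}}$.

*Attainment.* Take $s=1$. Then $(g_j,W_j)$, $j\ge1$, are independent standard normal pairs with correlation $-\rho$. Also

$$g_0=\frac\theta{\sqrt m}\sum_{j\ge1}g_j+\sqrt{1-\theta^2}\,N_0,$$

where $N_0$ is standard normal and independent of these pairs. Therefore

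$$Y=\sqrt{1-\theta^2}\,N_0+\frac{\theta}{\sqrt m}\sum_{j=1}^mg_j1\{W_j\le0\}.$$

Each summand has mean $\rho/\sqrt{2\pi}$ and second moment $1/2$. This gives $EY=B$, and also (2). **Q.E.D.**

**Proof of Theorem 2.**

(i). Apply (7) with $v_S=u_S$ and $\delta=\eta$. This gives $Ee^{tT}\le\exp(t^2/2+|t|\Delta)$. Now use Markov's inequality with $t=\pm x$.

(ii). It suffices to consider sequences $(q,\rho,\kappa)$ with $q\to\infty$ along which $\Delta\to\Delta_\infty\in[0,\infty]$ and $\kappa$ converges in $[1,\infty]$.

*Upper bound.* We may assume $\Delta_\infty<\infty$, so that $\delta:=\rho\eta\to0$. Put $b_S=Ru_S$ and $b_*=Ru_*$. These vectors have norm at most one, and $\|b_S-b_*\|\le\delta$.

Given $\xi$, the limit $T$ is normal with mean $b_S'\xi$ and variance $1-\|b_S\|^2$. So, with $N$ independent of $\xi$,

$$T\overset d=\Big[b_*'\xi+\sqrt{1-\|b_*\|^2}\,N\Big]+(b_S-b_*)'\xi+e,\qquad|e|\le\sqrt{2\delta}\,|N| .$$

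The bracket is standard normal. As in (7), Lemma 3 gives

$$Ee^{t(b_S-b_*)'\xi}\le\exp(t^2\delta^2/2+t\Delta),\qquad t\ge0 .$$

Hence the middle term exceeds $\Delta+\sqrt\delta$ with probability at most $e^{-1/(2\delta)}$, and it is zero if $\delta=0$. These bounds do not depend on the design. Thus $\limsup\mathrm{Sz}_{q,\rho,\kappa}(c)\le\Phi(\Delta_\infty-c)$.

*Lower bound for bounded $\kappa$.* Use the design from the proof of Theorem 1 with $s=\sqrt{1-\theta^2}$. Then $s$ is bounded away from zero, and

$$\frac\theta{1+s}=\eta,\qquad s=\frac{1-\eta^2}{1+\eta^2}.$$

For a fixed $J\subseteq\{1,\dots,m\}$ with $|J|=pm$, put $g_J=m^{-1/2}\sum_{j\in J}g_j$. It has variance $sp(1-p)+p^2$, and its covariance with $g_0$ is $\theta p$. By symmetry, regressing $g_0$ on $(g_j)_{j\in J}$ is the same as regressing it on $g_J$. So for $S=\{0\}\cup J$,

$$a_S'U=g_0-k(p)g_J,\qquad V_S=1-\theta p\,k(p),\qquad k(p)=\frac{\theta}{s(1-p)+p}.$$

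At $p=1/2$ we have $k=2\eta$ and $V_S=s$.

The selected set is $J=\{j\ge1:W_j>0\}$. We can write $W_j=\sqrt s\,N_j+(1-\sqrt s)\bar N$ for $j\ge1$, where the $N_j$ are iid standard normal with average $\bar N$. Hence, as $m\to\infty$,

$$p=\tfrac12+o_p(1),\qquad m^{-1}\sum_{j\ge1}(W_j)_+=\sqrt{s/(2\pi)}+o_p(1).$$

Write $g=-\rho W+\sqrt{1-\rho^2}\,W^\circ$, where $W^\circ$ is an independent copy of $W$. Conditioning on $W$ shows that, with $N$ independent of $W$,

$$\begin{aligned}
T&=\sqrt{1-\rho^2}\,N-\frac{\rho W_0}{\sqrt{V_S}}+\frac{\rho\,k(p)}{\sqrt{mV_S}}\sum_{j\ge1}(W_j)_+\\
&=\sqrt{1-\rho^2}\,N-\frac{\rho W_0}{\sqrt s}+\Delta\,(1+o_p(1))+o_p(1).
\end{aligned}$$

If $\Delta_\infty=\infty$, then $T\to\infty$ in probability. Otherwise $\rho\eta\to0$. The first two terms then form a centered normal variable with variance $1+2\rho^2\eta^2/(1-\eta^2)\to1$. In both cases $P(T>c)\to\Phi(\Delta_\infty-c)$.

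*Lower bound for $\kappa\to\infty$.* The design with any fixed $\bar\kappa>1$ is eventually allowed. It gives the lower bound $\Phi(\bar\eta\Delta_\infty-c)$, where $\bar\eta=(\sqrt{\bar\kappa}-1)/(\sqrt{\bar\kappa}+1)$. Let $\bar\kappa\to\infty$. **Q.E.D.**

**Proof of Theorem 3.** With $q=2$, Assumption 6 is automatic, and Assumptions 3 and 4 hold for some $\kappa$ and $\rho$. If both instruments are strong, the rejection probability tends to $\alpha$.

Otherwise there are two jointly normal $N(0,1)$ variables $T_1,T_2$ such that $T=T_1$ on $H=\{\varsigma W_j>h\}$ and $T=T_2$ off $H$. By exchanging the two and changing $\varsigma$ if needed, we may assume $h\ge0$. Put $D=\{|T_1|>c_\alpha,\ |T_2|\le c_\alpha\}$. Then

$$P(|T|>c_\alpha)\le\alpha+P(D\cap H).$$

The map $(U,W)\mapsto-(U,W)$ preserves the law and the event $D$, and it sends $H$ to an event disjoint from $H$. So $P(D\cap H)\le P(D)/2$. Šidák's (1967) inequality states that $P(|T_1|\le c_\alpha,|T_2|\le c_\alpha)\ge(1-\alpha)^2$. Hence $P(D)\le\alpha(1-\alpha)$, which proves the upper bound.

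For the lower bound, use the design from the proof of Theorem 1 with $m=1$ and $\rho=1$, but set $\gamma_{n1}=t_{n1}+c_\alpha/\sqrt n$. Then $W_1=-g_1$ and $h_1=-c_\alpha$, so the doubtful instrument is dropped exactly when $g_1\ge c_\alpha$. In that case $T=\theta g_1+\sqrt{1-\theta^2}N_0$, and otherwise $T=N_0$. As $\kappa\to\infty$ we have $\theta\to1$, and

$$P(|T|>c_\alpha)\to\frac\alpha2+\Big(1-\frac\alpha2\Big)\alpha=\alpha+\frac{\alpha(1-\alpha)}2 .$$

In the same designs, $Y=\sqrt{1-\theta^2}N_0+\theta g_11\{g_1\ge c_\alpha\}$ converges to $g_11\{g_1\ge c_\alpha\}$. This law has an atom at zero, no mass on $(0,c_\alpha)$, and positive mass beyond $c_\alpha$, so it is not unimodal. Weak limits of unimodal laws are unimodal. Hence $Y$ is not unimodal for large $\kappa$. **Q.E.D.**

**Proof of Theorem 4.** We first represent the limit. Split $U_n=U_n^{(1)}+U_n^{(2)}$ according to $\epsilon=\bar\epsilon+(\epsilon-\bar\epsilon)$. By Assumption 4, $U_n^{(1)}\xrightarrow{d}N(0,\Gamma)$ with $\Gamma\preceq\rho^2I$.

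Given the first stage data, $U_n^{(2)}$ is a sum of independent centered terms. Its conditional covariance tends in probability to $I-\Gamma$. Its conditional Lindeberg sum has expectation tending to zero. Hence its conditional characteristic function tends in probability to that of $N(0,I-\Gamma)$.

So, in any subsequential limit $(U^{(1)},S,U^{(2)})$ of $(U_n^{(1)},\hat S,U_n^{(2)})$, the vector $U^{(2)}$ is independent of $(U^{(1)},S)$. Split $U^{(2)}$ into independent normal parts with covariances $\rho^2I-\Gamma$ and $(1-\rho^2)I$. This gives

$$U=\rho\,\xi+\sqrt{1-\rho^2}\,\zeta, \tag{8}$$

where $\xi$ and $\zeta$ are $N(0,I_q)$, and $\zeta$ is independent of $(\xi,S)$.

Next we recall Shannon's rate-distortion bound. Let $\chi\sim N(0,I_d)$, and let $J$ take at most $2^d$ values. The normal law maximizes entropy for a given variance, so the mutual information satisfies

$$d\log2\ge I(\chi;J)\ge\frac d2\log\frac{d}{E\|\chi-E[\chi|J]\|^2}.$$

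Thus $E\|E[\chi|J]\|^2\le3d/4$. For any vectors $w_J$ of norm at most $\delta$, it follows that

$$|Ew_J'\chi|\le\delta\sqrt{3d}/2 . \tag{9}$$

(i). By (8), $EY=\rho\,E[a_S'\xi]/\sqrt{V_{\mathcal A}}$. Subtract the center of the ball in Lemma 2(ii), and project $\xi$ on the $m$-dimensional subspace parallel to that ball. Then (9) with $d=m$ gives

$$|EY|\le\rho\theta\sqrt{3m}/4=\sqrt{3\pi/8}\,B .$$

(ii). By (8), $N=u_S'\zeta$ is standard normal and independent of $\xi$, and

$$T\le\bar T:=\rho\max_{S'\supseteq\mathcal A}u_{S'}'\xi+\sqrt{1-\rho^2}\,N .$$

Put $\eta_*=\sqrt{(1-r)/(1+r)}$. Apply (9) with $d=q$ to the maximizing set, and use Lemma 2(iii). This gives $E\bar T\le\rho\eta_*\sqrt{3q}/2$.

The variable $\bar T$ is a convex, 1-Lipschitz function of $(\xi,N)$. The median of a convex function of a Gaussian vector is at most its mean (Kwapień, 1994). A 1-Lipschitz function of a standard Gaussian vector exceeds its median by more than $x\ge0$ with probability at most $1-\Phi(x)$ (Borell, 1975). Therefore

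$$P\big(T>c_\alpha+\rho\eta_*\sqrt{3q}/2\big)\le\alpha/2,$$

and the same holds for $-T$. Finally, $\hat V_0\xrightarrow{p}V_0\ge V_{\mathcal A}$, so the probability limit of $\hat\eta$ is at least $\eta_*$. Since $T$ has no atoms, (ii) follows.

(iii). If $\kappa=1$, all the $u_S$ coincide by Lemma 2(iii). If $\rho=0$, then $T=u_S'\zeta$ by (8). In either case every weak limit of $T_n$ is standard normal. **Q.E.D.**
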